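# Sharp Finite-Time Rates of Decentralized Markovian Stochastic Approximation with Dependent Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decentralized Markovian stochastic approximation in $\mathbb R^d$ when every agent's data stream mixes, but the streams of different agents may be arbitrarily dependent. Let the mean operator be a $\rho$-contraction and the sampled operators be $A$-Lipschitz with $A>1$, and put $\theta=\log(1/\rho)/\log(A/\rho)$. For the Euclidean norm and a fixed mixing time, we determine the minimax mean-square error after $T$ steps in every dimension:
$$\widetilde\Theta\Big(\tfrac1T\big(1+\min\{T,d/T\}\big)^{1-\theta}\Big).$$
The rate has two phase transitions, at $T\approx\sqrt d$ and at $T\approx d$. It is attained by a perturbed decentralized stochastic approximation (PDSA) algorithm, which adds noise to its messages and averages over the network only $O(\log T)$ times. The noise lets PDSA learn once $T\gg\sqrt d$, whereas uniform convergence requires $T\gtrsim d$. For an arbitrary norm with smoothness constant $\kappa$ and $n$ agents, PDSA has error $\widetilde O(\kappa^2\sqrt{nd}/T)$. Finally, we show that tabular multi-task Q-learning keeps the rate $\widetilde O(1/T)$.

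## 1 Introduction

Stochastic approximation (SA) solves fixed-point equations from noisy evaluations, and it underlies stochastic gradient descent, TD-learning and Q-learning. In its decentralized form, $n$ agents on a connected network seek the solution $x_*\in\mathbb R^d$ of
$$\bar H(x):=\frac1n\sum_{i=1}^n\mathbb E_{\xi\sim\mu_i}[H_i(x,\xi)]=x. \tag{1}$$
Agent $i$ evaluates $H_i$ along a Markov chain with stationary law $\mu_i$, subject to additive noise.

[Wang and Zheng, 2024] gave $\widetilde O(1/T)$ rates for this problem with local updates, compressed messages and contraction in an arbitrary norm. An unusual feature of their formulation is that it drops independence among agents. Their mixing assumption concerns one chain at a time, and the additive noises may be dependent. This matters when agents observe a common environment or draw on overlapping records.

Per-agent assumptions do not say that a chain remains Markov given the past of the whole network. One agent's messages may carry information about another agent's future samples. A new sample then need not be fresh at the current iterate, and the usual conditioning argument is unavailable. Uniform convergence repairs the argument, but only when $T\gtrsim d$. This leads to the following question.

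*What is the best possible finite-time rate when agents are dependent, and can an algorithm succeed with far fewer samples than dimensions?*

| Result | Relation among agents | Norm | Mean-square error |
|---|---|---|---|
| Markovian SA [Chen *et al.*, 2021] | Single agent | Any | $\widetilde O(1/T)$ |
| Federated SA [Khodadadian *et al.*, 2022] | Independent | Any | $\widetilde O(1/T)$ |
| DLMSA [Wang and Zheng, 2024] | Independence not assumed | Any | $\widetilde O(1/T)$, role of $d$ not stated |
| PDSA (Theorem 1) | Arbitrary | Euclidean | $\widetilde O(\mathcal R(T,d))$ |
| Every algorithm (Theorem 2) | Arbitrary | Euclidean | $\widetilde\Omega(\mathcal R(T,d))$ |
| PDSA (Theorem 3) | Arbitrary | Any | $\widetilde O(\kappa^2\sqrt{nd}/T)$ |

Table 1: Rates for a fixed mixing time. The function $\mathcal R$ is defined in Eq. (2), and $\kappa$ in Section 2.2. Tildes hide logarithms.

### 1.1 Contributions

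**The minimax rate in every dimension.** For $A>1$, define
$$\theta=\frac{\log(1/\rho)}{\log(A/\rho)},\qquad 
\mathcal R(T,d)=\frac{(1+\min\{T,d/T\})^{1-\theta}}{T}\asymp
\begin{cases}
T^{-\theta}, & T\le\sqrt d,\\
d^{1-\theta}/T^{2-\theta}, & \sqrt d\le T\le d,\\
1/T, & T\ge d.
\end{cases} \tag{2}$$
We prove Euclidean upper and lower bounds that both equal $\mathcal R(T,d)$ up to powers of $\log T$. The lower bound holds already for two agents and covers centralized randomized algorithms.

**An algorithm that works below the uniform convergence threshold.** PDSA first iterates with deliberately noisy messages. It then takes a limited number of unperturbed steps. Its first phase alone gives a $\sqrt d/T$ guarantee in the sup norm and other norms with small smoothness constant.

**Technical challenges in analysis.** Three arguments carry the paper.

1. An empirical operator can be expansive when $T\ll d$. We show that it still contracts near a randomly perturbed point, even along a displacement chosen with full knowledge of the data.
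2. The matching lower bound needs an operator that is contractive on average, yet amplifies one hidden direction in every observed sample at almost the full rate $A$.
3. Our matrix concentration argument is specific to the Euclidean norm. For other norms we prove a self-bounding inequality for the information in the messages, using independence only within each agent.

### 1.2 Related Work

**Stochastic approximation with Markovian noise.** The smooth-potential analysis of contractive SA is due to [Chen *et al.*, 2020; Chen *et al.*, 2021]. See [Diakonikolas, 2026] for recent single-agent results. Distributed versions include [Wai, 2020; Zeng *et al.*, 2022; Khodadadian *et al.*, 2022], and [Wang and Zheng, 2024] is the closest work. Epoch-based decentralized Q-learning appears in [Maity *et al.*, 2026]. We know of no published minimax rate for arbitrarily dependent agents.

**Overfitting and instability.** Our lower bounds borrow from [Shalev-Shwartz *et al.*, 2009; Feldman, 2016] the idea of exponentially many directions, one of which all samples treat alike. Their examples defeat empirical risk minimization but remain solvable by other methods. Ours must defeat every method. Hiding directions by random rotations is standard in oracle complexity [Carmon *et al.*, 2020]. Lemma 2 uses the familiar comparison of population and sample iterates with early stopping, as in [Ho *et al.*, 2020].

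**Noise as protection.** Adaptive data analysis uses noise to limit overfitting [Dwork *et al.*, 2015; Bassily *et al.*, 2016]. We use the information-theoretic form of this idea [Russo and Zou, 2016; Xu and Raginsky, 2017; Pensia *et al.*, 2018]. Stability-based transfer theorems do not apply directly here, because changing one sample of one agent may change all the data of another. Our perturbation is also related to randomized smoothing [Duchi *et al.*, 2012].

## 2 Preliminaries

### 2.1 Observation Model

At each time $k=1,\dots,T$, agent $i$ chooses a point $x_{k,i}$ and observes
$$H_i(x_{k,i},\xi_{k,i})+\omega_{k,i}.$$
The operators are unknown to the algorithm. Whenever the algorithm draws a random variable, that variable is independent of the complete chains and of everything generated earlier. Let $\mathcal F_k$ contain all states and noises before time $k$, the algorithm's draws so far, and the queries at time $k$.

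### 2.2 Assumptions

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ and constants $0<\rho<1\le A$ and $B>0$.

**Assumption 1.** *The map $\bar H$ is $\rho$-Lipschitz. Each $H_i(\cdot,\xi)$ is $A_i$-Lipschitz, where $\frac1n\sum_iA_i\le A$. Moreover, $\|H_i(0,\xi)\|\le B$.*

**Assumption 2.** *For all $k$ and $i$, $\mathbb E[\omega_{k,i}\mid\mathcal F_k]=0$ and $\|\omega_{k,i}\|\le B(1+\|x_{k,i}\|)$.*

**Assumption 3.** *Each $(\xi_{k,i})_{k\ge0}$ is a finite-state Markov chain with respect to its own history. For an integer $\tau\ge1$, its kernel satisfies $\max_\xi\|P_i^k(\xi,\cdot)-\mu_i\|_{\rm TV}\le2^{-\lfloor k/\tau\rfloor}$.*

These follow from Assumptions 1, 3 and 4 of [Wang and Zheng, 2024], once the algorithm's draws are included in the filtration.

We measure the geometry by a differentiable, even, convex, 2-homogeneous potential $\Psi$ with
$$\Psi(z)\ge\tfrac12\|z\|^2,\qquad \Psi(z+g)\le\Psi(z)+\langle\nabla\Psi(z),g\rangle+\tfrac\kappa2\|g\|^2. \tag{3}$$
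Every norm has such a potential for some $\kappa\ge1$. For the Euclidean norm we take $\Psi=\frac12\|\cdot\|_2^2$ and $\kappa=1$. For the sup norm, $\Psi=\frac12\|\cdot\|_p^2$ with $p=2+\log d$ gives $\kappa=O(1+\log d)$.

Throughout, $C$, $c$, the constants in $O(\cdot)$ and the meaning of "large" depend only on $\rho,A,B$, unless stated otherwise. We write $D=2B/(1-\rho)$ and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

## 3 Perturbed Decentralized Stochastic Approximation

Let $\mathcal N_\eta$ be the law with density proportional to $\exp(-d\Psi(z)/\eta^2)$. In the Euclidean case it is $N(0,\eta^2I/d)$.

**Algorithm 1 (PDSA).** The parameters are a batch size $m\ge2$, phase lengths $R_1,R_2$ and a noise level $\eta$. Set $\ell=\tau\lceil\log_2m\rceil$ and $x_0=0$. For $s=0,\dots,R_1+R_2-1$:

1. Each agent queries $x_s$ for $m\ell$ steps. It keeps every $\ell$-th observation and calls their mean $h_{s,i}$.
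2. It forms the message $h_{s,i}+Z_{s,i}$. Here $Z_{s,i}\sim\mathcal N_\eta$ is freshly drawn if $s<R_1$, and $Z_{s,i}=0$ otherwise.
3. From the messages, the network computes a common vector within $1/m$ of their average.
4. This vector becomes $x_{s+1}$ if its norm is at most $2D$. Otherwise $x_{s+1}=0$.

The output is $x^{\rm out}=x_{R_1+R_2}$, after $T=(R_1+R_2)m\ell$ steps.

Discarding samples in Step 1 is a standard device [Nagaraj *et al.*, 2020]. Step 3 takes one pass up and one pass down a spanning tree. It tolerates any contractive compressor: each sender compresses its residual repeatedly, as in [Huang *et al.*, 2022], until the residual is at most $1/(2m)$. The root encodes the average in the same way, and its encoding is relayed unchanged. The network and compressor therefore affect the cost of Step 3 but not the error bounds.

## 4 Main Results

### 4.1 The Minimax Rate in the Euclidean Norm

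**Theorem 1.** *Let the norm be Euclidean, let $A>1$, and let Assumptions 1–3 hold. For large $m$, put $\sigma=\log m\,\sqrt{(1+d/m)/m}$.*

- *If $\sigma\le1/\log m$, take $R_1=\lceil\log m/\log(1/\rho)\rceil$ and $\eta=\sigma\sqrt n$.*
- *Otherwise, take $R_1=0$ and redefine $\sigma=1$.*

*Take $R_2=\lceil\log(\sigma\sqrt m)/\log(A/\rho)\rceil$. Then PDSA uses $T=O(\tau m\log^2m)$ steps and $O(\log m)$ network averages, and*
$$\mathbb E\|x^{\rm out}-x_*\|^2\le C\,\mathcal R(m,d)\log^4m .$$

**Theorem 2.** *Let the norm be Euclidean, $A>1$, $d\ge1$, $T$ large and $2\le n\le2^T$. For every algorithm, possibly centralized and randomized, some instance satisfying Assumptions 1–3 with $\tau=1$ has*
$$\mathbb E\|x^{\rm out}-x_*\|^2\ge c\,\mathcal R(T,d)/\log^4T .$$
*If $n\ge\log T$, the same holds with $\log^6T$ in the denominator for an instance in which every agent's mean operator is a $\rho$-contraction and every $A_i\le A$.*

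**Remark 1 (Sample complexity).** For fixed $\tau$, mean-square error $\epsilon$ takes
$$\widetilde\Theta\Big(\epsilon^{-1}+\min\big\{\epsilon^{-1/\theta},\,(d^{1-\theta}/\epsilon)^{1/(2-\theta)}\big\}\Big)$$
samples per agent. For $\rho=0.99$ and $A=2$, we have $1/\theta\approx70$. The dimension-free term is then about $\epsilon^{-70}$, while the other term in the minimum is about $\sqrt{d/\epsilon}$.

**Remark 2 (Comparison with DLMSA).** The last instance in Theorem 2 meets the per-agent assumptions of [Wang and Zheng, 2024]. Their constants are specified in appendices that were not available to us and may depend on $d$, so we do not claim a contradiction. Theorem 2 shows that, under those assumptions, the constant or the burn-in of any $\widetilde O(1/T)$ bound must grow polynomially in $d$. A dimension-free bound needs a further condition, such as the Markov property with respect to the joint history.

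### 4.2 Arbitrary Norms

**Theorem 3.** *Let Assumptions 1–3 hold in any norm. Take $R_1=\lceil\log m/\log(1/\rho)\rceil$, $R_2=0$ and $\eta^2=\kappa n^{3/2}\sqrt d\,R_1/m$. Then PDSA uses $T=O(\tau m\log^2m)$ steps, and*
$$\mathbb E\|x^{\rm out}-x_*\|^2\le C\,\frac{\kappa^2\sqrt{nd}\,\log m}{m},$$
*where $C$ depends only on $\rho$, $B$ and $\max_iA_i$.*

**Remark 3 (Dependence on $d$).** At $d=T^2$, Theorem 2 gives $\widetilde\Omega(d^{(1-\theta)/2}/T)$, and $\theta\to0$ as $\rho\to1$. Hence no exponent of $d$ below $1/2$ is valid in Theorem 3 for all $\rho$.

### 4.3 Unrestricted Access to the Samples

Theorem 2 uses additive noise and the query model. In sufficiently high dimension, the slow regime needs neither.

**Theorem 4.** *Let the norm be Euclidean, $A>1$, $n=2$ and $T$ large. There is a dimension $d$ with the following property. For every estimator given all $2T$ sampled maps $H_i(\cdot,\xi_{k,i})$ in full, some instance satisfying Assumption 1 has*
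$$\mathbb E\|x^{\rm out}-x_*\|^2\ge c\,T^{-\theta}.$$
*In this instance each agent's samples are i.i.d., and there is no additive noise.*

Theorems 1–4 are proved in Appendices A–D, respectively.

## 5 Application to Multi-Task Reinforcement Learning

The slow regimes require expansive sampled operators, and tabular Q-learning has none. Let the discount factor be $\gamma$ and the rewards lie in $[-1,1]$. For a transition $\xi=(s,a,r,s')$, the map $H_i(Q,\xi)$ replaces $Q(s,a)$ by $r+\gamma\max_{a'}Q(s',a')$ and leaves the other entries unchanged.

**Corollary 1.** *Suppose each agent's transitions satisfy Assumption 3 and $\bar\mu:=\min_{s,a}\frac1n\sum_i\mu_i(s,a)>0$. Put $\rho=1-(1-\gamma)\bar\mu$, and let $Q_*$ solve Eq. (1). Under any dependence among the agents, PDSA with $R_1=0$ and $R_2=\lceil\log m/\log(1/\rho)\rceil$ satisfies*
$$\mathbb E\|Q^{\rm out}-Q_*\|_\infty^2\le C\log(2|\mathcal S||\mathcal A|)\frac{\log^2m}{m}=\widetilde O(\tau/T).$$

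*Proof.* Each sampled map is nonexpansive in the sup norm. Coordinate $(s,a)$ of $\bar H$ has Lipschitz constant at most $1-(1-\gamma)\frac1n\sum_i\mu_i(s,a)\le\rho$. Apply Lemma 2 of Appendix A with $A=B=1$ and $y=0$. ∎

## 6 Conclusion

For dependent agents, we determined the Euclidean minimax rate in $T$ and $d$ up to logarithms. Adding noise to messages attains this rate, and it also gives a $\sqrt d$ sample threshold in other smooth geometries.

The lower bounds use worst-case dependence and do not predict failure for a particular application. We have not determined the optimal dependence on $\tau$, the exact sup-norm rate, or the finite-dimensional rate when additive noise is excluded.

## Appendix A: Proof of Theorem 1

Let $\mathcal T_s$ be the $m$ retained times of epoch $s$, and define
$$\hat H_s(x)=\frac1{nm}\sum_i\sum_{k\in\mathcal T_s}H_i(x,\xi_{k,i}),\qquad \bar\omega_s=\frac1{nm}\sum_i\sum_{k\in\mathcal T_s}\omega_{k,i},\qquad Z_s=\frac1n\sum_iZ_{s,i}.$$
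The map $\hat H_s$ is $A$-Lipschitz. Step 3 returns $\hat H_s(x_s)+\bar\omega_s+Z_s+e_s$ with $\|e_s\|\le1/m$.

The ball of radius $D$ contains $x_*$ and is mapped into itself by $\bar H$. Step 4 never increases the distance to a point of this ball.

Iterating Eq. (3) gives, for martingale differences $X_k$,
$$\mathbb E\Big\|\sum_kX_k\Big\|^2\le\kappa\sum_k\mathbb E\|X_k\|^2. \tag{4}$$
We also use the matrix Azuma inequality [Tropp, 2012, Theorem 7.1, applied to dilations]. For $m$ martingale differences of size at most $d\times d$ and spectral norm at most $b$, it states that
$$\mathbb P\Big(\Big\|\sum_kX_k\Big\|\ge t\Big)\le2d\,e^{-t^2/(8mb^2)}.$$

**Lemma 1.** *Let $f_i$ be fixed functions of the state with $\|f_i\|\le b_i$ and $\frac1n\sum_ib_i\le b$. Put*
$$\Delta=\frac1{nm}\sum_i\sum_{k\in\mathcal T_s}\big(f_i(\xi_{k,i})-\mathbb E_{\mu_i}f_i\big).$$

*(i) For vector-valued $f_i$ and any norm, $\|\Delta\|_{L^2}\le4b\sqrt{\kappa/m}$.*

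*(ii) For matrices of size at most $d\times d$ with the spectral norm, $\mathbb E\varphi(\|\Delta\|/b)\le3d$, where $\varphi(u)=\exp\big(\frac m{64}(u-\frac2m)_+^2\big)$.*

*Both bounds also hold for $\bar\omega_s$ with $b=B(1+2D)$, the second in the Euclidean case.*

*Proof.* Fix an agent and center each $f_i(\xi_{k,i})$ at its conditional mean given that agent's chain up to time $k-\ell$. This yields martingale differences of norm at most $2b_i$. By Assumption 3, the remaining bias is at most $2b_i/m$. Eq. (4) gives (i) for this agent.

For (ii), let $\Delta_i$ be this agent's average and $Y=\log\varphi(\|\Delta_i\|/b_i)$. Matrix Azuma gives $\mathbb P(Y>y)\le2de^{-2y}$, so $\mathbb Ee^Y\le1+2d$.

Now average over agents, using Minkowski's inequality for (i) and the convexity and monotonicity of $\varphi$ for (ii). Neither step needs independence. The additive noises are martingale differences by Assumption 2, so the same argument applies to them. ∎

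**Lemma 2.** *In any norm, let $y$ be a random vector independent of the chains, with $\|y\|\le D$. Then*
$$\|x^{\rm out}-x_*\|_{L^2}\le\rho^{R_2}\|y-x_*\|_{L^2}+A^{R_2}\|x_{R_1}-y\|_{L^2}+C\sqrt{\kappa/m}\sum_{j<R_2}A^j.$$

*Proof.* Set $y'_{R_1}=y$ and $y'_{s+1}=\bar H(y'_s)$. These points are independent of the chains, stay in the ball of radius $D$, and approach $x_*$ at rate $\rho$. For $s\ge R_1$,
$$\|x_{s+1}-y'_{s+1}\|\le A\|x_s-y'_s\|+\|(\hat H_s-\bar H)(y'_s)\|+\|\bar\omega_s\|+1/m.$$
By Lemma 1(i), the last three terms have $L^2$ norm at most $C\sqrt{\kappa/m}$. Iterating proves the claim. ∎

For the rest of this appendix the norm is Euclidean. Put $\rho'=(1+\rho)/2$ and $c_0=\big(\frac{1-\rho}{64A}\big)^2$.

**Lemma 3 (Contraction after perturbation).** *Let $y$ be independent of the chains, and let $g$ be any random vector. Let $Z\sim N(0,\sigma^2I/d)$ be independent of the chains, $y$ and $g$ jointly. If $m\ge8A/(1-\rho)$, then*
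$$\mathbb P\Big(\|g\|^2\le\frac{c_0m\sigma^2}{d},\ \ \|\hat H_s(y+Z+g)-\hat H_s(y+Z)\|>\rho'\|g\|\Big)\le\sqrt{3d}\,e^{-c_0m}.$$

*Proof.* By Rademacher's theorem, the finitely many maps $H_i(\cdot,\xi)$ are all differentiable outside one null set. Off this set define
$$W(x)=\|\nabla\hat H_s(x)-\nabla\bar H(x)\|/A.$$
The point $y+Z$ has a density and is independent of the chains. Lemma 1(ii), applied to the Jacobians, gives $\mathbb E\varphi(W(y+Z))\le3d$.

Let $E$ be the event $\|g\|^2\le c_0m\sigma^2/d$. Fix $t\in[0,1]$ and condition on the chains, $y$ and $g$. The likelihood ratio of $Z+tg$ with respect to $Z$ has second moment $e^{dt^2\|g\|^2/\sigma^2}$, which is at most $e^{c_0m}$ on $E$. Cauchy–Schwarz and then Jensen's inequality give
$$\mathbb E\big[\mathbf 1_E\,\varphi(W(y+Z+tg))^{1/2}\big]\le\sqrt{3d}\,e^{c_0m/2}. \tag{5}$$

By Fubini's theorem, almost surely the point $y+Z+tg$ avoids the null set for almost every $t$. Since $\|\nabla\bar H\|\le\rho$, the event in the lemma forces
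$$\int_0^1W(y+Z+tg)\,dt>\frac{1-\rho}{2A}.$$
The function $\varphi^{1/2}$ is convex and nondecreasing, so on that event
$$\int_0^1\varphi(W(y+Z+tg))^{1/2}dt\ge\exp\Big(\frac m{128}\Big(\frac{1-\rho}{4A}\Big)^2\Big)=e^{2c_0m}.$$
Integrate Eq. (5) over $t$ and apply Markov's inequality. ∎

*Proof of Theorem 1.* The choice of $R_2$ gives
$$\rho^{R_2}\sigma+A^{R_2}m^{-1/2}\le Cm^{-1/2}(\sigma\sqrt m)^{1-\theta}. \tag{6}$$

**The case $R_1=0$.** Lemma 2 with $y=0$ and Eq. (6) bound the mean-square error by $Cm^{-\theta}$. The condition defining this case is $m<(1+d/m)\log^4m$. Hence $m^{-\theta}\le\mathcal R(m,d)\log^4m$.

**The case $R_1>0$.** Now $d\le m^2$, and $Z_s\sim N(0,\sigma^2I/d)$ for $s<R_1$. Define a reference process and its deviation by
$$y_0=0,\qquad y_{s+1}=\bar H(y_s)+Z_s,\qquad g_s=\hat H_s(x_s)+\bar\omega_s-\bar H(y_s).$$
The reference process is independent of the chains, and $g_s$ is determined before $Z_s$ is drawn. Step 3 returns $y_{s+1}+g_s+e_s$.

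Put $\zeta=C_1\sqrt{\log m/m}$ for a large constant $C_1$. With probability at least $1-1/m$, the following all hold.

(a) $\|Z_s\|\le B$ for all $s<R_1$, and consequently $\|y_s\|\le D$ for all $s\le R_1$. This follows from Gaussian concentration, since $\sigma\le1/\log m$.

(b) $\|(\hat H_s-\bar H)(y_s)\|+\|\bar\omega_s\|+A/m\le\zeta$ for all $s<R_1$ with $\|y_s\|\le D$. This follows from Lemma 1(ii) and $d\le m^2$.

(c) For every $s<R_1-1$, the event of Lemma 3 does not occur for the map $\hat H_{s+1}$ and $(y,g,Z)=(\bar H(y_s),g_s,Z_s)$.

On this event, we show by induction that $\|g_s\|\le\zeta/(1-\rho')$ for $s<R_1$. For $s=0$ this is (b). Suppose it holds for $s$. For large $m$ there is no reset in Step 4, so $x_{s+1}=y_{s+1}+g_s+e_s$. Moreover,
$$\|g_s\|^2\le\frac{C\log m}{m}\le\frac{c_0\log^2m}{m}\le\frac{c_0m\sigma^2}{d}.$$
If $s+1<R_1$, then (b) and (c) give $\|g_{s+1}\|\le\rho'\|g_s\|+\zeta$, which closes the induction.

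Let $y=y_{R_1}$ when (a) holds, and $y=0$ otherwise. This vector is independent of the chains. Since $\|x_{R_1}\|\le2D$ always,
$$\|x_{R_1}-y\|_{L^2}\le C\sqrt{\frac{\log m}m},\qquad \|y-x_*\|_{L^2}\le\rho^{R_1}D+\frac\sigma{1-\rho}+\frac D{\sqrt m}\le C\sigma.$$
Lemma 2 and Eq. (6) now bound the mean-square error by
$$C\,\frac{\log m}m\,(\sigma^2m)^{1-\theta}\le C\,\mathcal R(m,d)\log^3m.\qquad∎$$

## Appendix B: Proof of Theorem 2

Put $\nu=1/(4\sqrt T)$. The laws of $T$ independent signs with means $\nu$ and $-\nu$ have relative entropy $T\nu\log\frac{1+\nu}{1-\nu}\le3/16$. By Pinsker's inequality, every test between them errs with probability at least $1/3$ under equal priors.

Suppose all agents observe the same signs, multiplied by a fixed vector of norm $B/2$. This is an instance with constant operators, and it forces error $c/T$. That proves the theorem when $d\le C_0T\log^4T$. Assume from now on that $d>C_0T\log^4T$, with $C_0$ large.

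**Step 1: Parameters.** Set
$$L=\frac A\rho,\qquad \lambda=\frac1{\log T},\qquad r=\lceil3\log_2T\rceil,\qquad N=2^{rT+1}-1,$$
$$q=\Big\lfloor\frac{\min\{d,T^2\}}{1+\lceil\log T/\log L\rceil}\Big\rfloor,\qquad \beta=4\sqrt{\frac{\log N}{q-1}},\qquad \phi_t=\frac{2\beta}\lambda L^t.$$
Then
$$\phi_0^2\asymp\frac{T\log^4T}{\min\{d,T^2\}},\qquad T^{-1/2}\le\phi_0\le1. \tag{7}$$
Let $K$ be the largest integer with $\phi_K\le1$. We use $K+1$ blocks $x^{(0)},\dots,x^{(K)}\in\mathbb R^q$. They fit in $\mathbb R^d$, and all operators output zero in the remaining coordinates.

**Step 2: A dictionary.** Fix a unit vector $e\in\mathbb R^q$. For each of the $N$ nonzero $j\in\mathbb F_2^{rT+1}$, draw an independent uniform unit vector $v_j\in e^\perp$. For $\|z\|\le1$, the variable $\langle z,v_j\rangle$ is sub-Gaussian with variance proxy $1/(q-1)$. Hence
$$\mathbb P(\langle z,v_j\rangle>\beta)\le N^{-8}. \tag{8}$$

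Call the dictionary *good* if every $z$ in the unit ball has $\langle z,v_j\rangle>\beta$ for fewer than $q$ indices. If it is not good, some $q$ of the vectors have a sum of norm greater than $q\beta$. That sum has inner product greater than $q\beta/2$ with a point of a fixed $1/2$-net of the sphere, of size at most $5^q$. A union bound shows that this has probability at most
$$(5N)^qe^{-q(q-1)\beta^2/8}=(5/N)^q.$$

**Step 3: A selector and an amplifier.** Let $c_{t,j}=e\cos\phi_t+v_j\sin\phi_t$. For an index set $J$, define
$$\mathcal K_{t,J}=\{z:\langle z,e\rangle\le\lambda,\ \langle z,c_{t,j}\rangle\le\lambda\text{ for all }j\in J\},\qquad \pi_{t,J}(y)=y-\operatorname{Proj}_{\mathcal K_{t,J}}(y).$$
The map $\pi_{t,J}$ is nonexpansive. Its values lie in the convex cone generated by $e$ and the $c_{t,j}$ with $j\in J$. In particular, $\pi_{t,\emptyset}(y)=(\langle y,e\rangle-\lambda)_+e$.

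Let $J'\subseteq J$, $\|y\|\le1$ and $z=\operatorname{Proj}_{\mathcal K_{t,J'}}(y)$. Then $\|z\|\le1$, and
$$\langle z,v_j\rangle\le\beta\ \text{ for all }j\in J\setminus J'\quad\Longrightarrow\quad\pi_{t,J}(y)=\pi_{t,J'}(y). \tag{9}$$
Indeed, $\beta\le\lambda\tan(\phi_t/2)$ gives $\langle z,c_{t,j}\rangle\le\lambda\cos\phi_t+\beta\sin\phi_t\le\lambda$. So $z$ already lies in the smaller set $\mathcal K_{t,J}$.

For $s\ge0$, a unit vector $v\perp e$ and $0\le\psi\le1/L$, define
$$\Phi\big(s(e\cos\psi+v\sin\psi)\big)=s(e\cos L\psi+v\sin L\psi).$$
The domain is a convex cone containing the range of $\pi_{t,J}$ for $t<K$. In polar coordinates, the stretching factors of $\Phi$ are $1$, $L$ and $\sin(L\psi)/\sin\psi\le L$. Thus $\Phi$ is $L$-Lipschitz. It is the identity on the ray through $e$.

**Step 4: The operators.** Make $\lfloor n/2\rfloor$ agents *sources* and the others *amplifiers*. Let $w\in[1/3,1/2]$ be the fraction of sources, and set
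$$a_0=Bw\nu/\phi_0,\qquad a_{t+1}=(1-\lambda)^2\rho\,a_t.$$
Draw independent Haar orthogonal matrices $O_0,\dots,O_K$, and put $u_t=O_te$.

A state $\xi$ is a uniform $r\times(rT+1)$ matrix over $\mathbb F_2$. Let $J(\xi)=\ker\xi\setminus\{0\}$. Each index belongs to $J(\xi)$ with probability $2^{-r}\le T^{-3}$. With $\mathsf P$ the projection onto the unit ball, define $G(x,\xi)^{(0)}=0$ and, for $t<K$,
$$G(x,\xi)^{(t+1)}=(1-\lambda)\rho\,a_t\,O_{t+1}\,\Phi\Big(\pi_{t,J(\xi)}\big(\mathsf P(O_t^\top x^{(t)}/a_t)\big)\Big).$$
This map is $A$-Lipschitz and vanishes at $0$. Amplifiers have the operator $G/(1-w)$. Sources have the constant operator equal to $a_0u_0/w$ in block $0$ and zero elsewhere. Its norm is at most $B$ by Eq. (7).

Suppose the dictionary is good, and fix $y,y'$ in the unit ball. By Eq. (9) with $J'=\emptyset$, the map $\pi_{t,J(\xi)}$ agrees with $\pi_{t,\emptyset}$ at both points except with probability $2qT^{-3}\le2/T$. Therefore
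$$\mathbb E_\xi\|\Phi(\pi_{t,J(\xi)}(y))-\Phi(\pi_{t,J(\xi)}(y'))\|\le(1+2L/T)\|y-y'\|\le(1+\lambda)\|y-y'\|.$$
It follows that $\mathbb E_\xi G(\cdot,\xi)$ is $\rho$-Lipschitz, so Assumption 1 holds. Eq. (9) also gives $\pi_{t,J}(e)=(1-\lambda)e$ for every $J$. Hence
$$x_*=(a_tu_t)_{t=0}^K.$$

**Step 5: The dependence.** All amplifiers use the same i.i.d. states $\xi_1,\dots,\xi_T$ and have no additive noise. These matrices impose $rT$ linear equations on $rT+1$ unknowns, so their kernels share a nonzero vector. Let $j_*$ be the first such vector in a fixed ordering, and put $u_t'=O_tc_{t,j_*}$.

Let $\varepsilon_k$ be i.i.d. signs of mean $\nu$, independent of everything above. Sources have a constant chain, and their additive noise in block $0$ is
$$\omega_k=\frac{a_0}{2w}\Big(\frac{\varepsilon_k}\nu-1\Big)(u_0-u_0').$$
Its norm is at most $a_0\phi_0/(w\nu)=B$, and it has conditional mean zero. Thus Assumptions 2 and 3 hold with $\tau=1$. A source observes
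$$\frac{a_0}{2w}\Big(u_0+u_0'+\frac{\varepsilon_k}\nu(u_0-u_0')\Big). \tag{10}$$

**Step 6: Indistinguishability.** Consider an *ideal run*, with the same randomness, in which every $J(\xi_k)$ is replaced by $\{j_*\}$. Given the states, the ideal queries, the rotations and $v_{j_*}$ are jointly independent of the other $v_j$. Apply Eqs. (8) and (9) with $J'=\{j_*\}$ to every ideal query, block and index. The real and ideal runs coincide except with probability $nTKN^{-7}=o(1)$.

In the ideal run, block $t+1$ of $G$ is computed, up to fixed scalings, as follows.

1. Project block $t$ onto the unit ball.
2. Subtract its projection onto $\{z:\langle z,u_t\rangle\le\lambda,\ \langle z,u_t'\rangle\le\lambda\}$.
3. Map the wedge between $u_t,u_t'$ onto the wedge between $u_{t+1},u_{t+1}'$, preserving lengths and multiplying angles by $L$.

This description is unchanged when the sequences $(u_t)$ and $(u_t')$ are exchanged. By Haar invariance, their joint law is also unchanged.

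Condition on the unordered pair of sequences. The solution is equally likely to be $(a_tu_t)_t$ or $(a_tu_t')_t$. By Eq. (10), the only evidence distinguishing the two is a sequence of $T$ signs with mean $\nu$ or $-\nu$. So, with probability at least $1/3$, the ideal output has error at least
$$a_K\sin(\phi_K/2)\ge c\,a_0\rho^K\ge c\,wT^{-1/2}\phi_0^{\theta-1}.$$
Here we used $\phi_K>1/L$, $\lambda K=O(1)$ and $\rho^K=L^{-\theta K}\ge\phi_0^\theta$.

For large $T$, with probability at least $1/4$ the dictionary is good and the real run makes this error. Some fixed good dictionary and fixed rotations therefore give this error with probability at least $1/4$. Squaring and using Eq. (7) proves the first claim.

**Step 7: Per-agent constants.** If $n\ge\log T$, use $\lfloor\lambda n\rfloor$ sources, so that $\lambda/2\le w\le\lambda$. Give the amplifiers the operator $G$ itself, and set $a_{t+1}=(1-w)(1-\lambda)^2\rho a_t$. Every agent now has an $A$-Lipschitz sampled operator and a $\rho$-Lipschitz mean operator. Since $(1-w)^K\ge c$, the argument above loses only the factor $w^2\asymp\log^{-2}T$. ∎

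## Appendix C: Proof of Theorem 3

Let $Z\sim\mathcal N_\eta$. By homogeneity, $d\Psi(Z)/\eta^2$ has the Gamma$(d/2,1)$ law, so $\mathbb E\|Z\|^2\le\eta^2$. By symmetry, $\mathbb EZ=0$ and $\mathbb E\nabla\Psi(Z)=0$. Eq. (3) then gives
$$\mathrm{KL}(h+Z\,\|\,h'+Z)=\frac d{\eta^2}\mathbb E[\Psi(Z+h-h')-\Psi(Z)]\le\frac{\kappa d}{2\eta^2}\|h-h'\|^2. \tag{11}$$

**Step 1: Independent copies within each agent.** Successively couple each retained state maximally with a draw from $\mu_i$, as in [Berbee, 1979]. The coupling uses only that agent's chain and auxiliary independent randomness. It produces copies $\tilde\xi_{k,i}$ that are i.i.d. for each fixed $i$, with $\mathbb P(\tilde\xi_{k,i}\ne\xi_{k,i})\le1/m$.

Let $S$ collect the copies of all agents, and put $\tilde h_{s,i}=\frac1m\sum_{k\in\mathcal T_s}H_i(x_s,\tilde\xi_{k,i})$. The summands are bounded by $C$, and the fraction of mismatches has second moment at most $1/m$. Together with Eq. (4) for the additive noise, this gives
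$$\mathbb E\|h_{s,i}-\tilde h_{s,i}\|^2\le C\kappa/m. \tag{12}$$

**Step 2: A self-bounding information inequality.** Order the $M=nR_1$ messages by epoch and agent. Let $\Pi$ be their transcript, including any coins used in Step 3 of the algorithm. Put $\mathcal I=I(S;\Pi)$, which is finite because $S$ takes finitely many values.

Consider one message $V=h_{s,i}+Z_{s,i}$, and let $\Pi^-$ be the preceding transcript. It determines $x_s$. Partition $\mathcal T_s$ into $2M$ possibly empty groups. Let $S_j$ be agent $i$'s copies in group $j$, and put
$$h^j=\frac{2M}m\sum_{k\text{ in group }j}H_i(x_s,\tilde\xi_{k,i}).$$
This vector is a function of $(\Pi^-,S_j)$. Using the law of $h^j+Z$ as a reference law for $V$, the chain rule, convexity of relative entropy and Eq. (11) give
$$I(S;V\mid\Pi^-)=I(S_j;V\mid\Pi^-)+I(S;V\mid\Pi^-,S_j)\le I(S_j;\Pi)+\frac{\kappa d}{2\eta^2}\mathbb E\|h_{s,i}-h^j\|^2. \tag{13}$$
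The groups $S_j$ belong to a single agent and are therefore independent. Hence $\sum_jI(S_j;\Pi)\le\mathcal I$.

Eq. (13) holds for every partition. Average it over $j$ and over the partition that assigns each time to an independent uniform group. Conditionally on the run and on $S$, the difference $h^j-\tilde h_{s,i}$ is a sum of independent centered vectors. By Eq. (4), its second moment is at most $C\kappa M/m$. With Eq. (12), we obtain
$$I(S;V\mid\Pi^-)\le\frac{\mathcal I}{2M}+\frac{C\kappa^2dM}{\eta^2m}.$$
Sum over the $M$ messages. Fresh coins contribute zero to the chain rule, so the left sides add up to $\mathcal I$. Rearranging gives
$$\mathcal I\le\frac{C\kappa^2dM^2}{\eta^2m}. \tag{14}$$

**Step 3: From information to error.** Fix $s$ and $i$. For $\|x\|\le2D$, let
$$W(x)=\Big\|\frac1m\sum_{k\in\mathcal T_s}H_i(x,\tilde\xi_{k,i})-\mathbb E_{\mu_i}H_i(x,\cdot)\Big\|.$$
For each fixed $x$, Eq. (4) gives $\bar W(x):=\mathbb EW(x)\le C\sqrt{\kappa/m}$. The bounded differences inequality gives $\mathbb E e^{cm(W(x)-\bar W(x))^2}\le2$.

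Use the Donsker–Varadhan inequality $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$. Take $P$ to be the joint law of $x_s$ and this batch, and $Q$ the product of its marginals. Their relative entropy is at most $\mathcal I$, so
$$\mathbb EW(x_s)^2\le C\kappa(1+\mathcal I)/m.$$
Also, $\mathbb E\|Z_s\|^2\le\kappa\eta^2/n$ by Eq. (4). Combining these bounds with Eqs. (12) and (14) yields
$$\|x_{s+1}-x_*\|_{L^2}\le\rho\|x_s-x_*\|_{L^2}+C\Big(\frac\kappa m+\frac{\kappa\eta^2}n+\frac{\kappa^3dn^2R_1^2}{\eta^2m^2}\Big)^{1/2}.$$
For the chosen $\eta$, the bracket is at most $3\kappa^2\sqrt{nd}\,R_1/m$. Iterating and using $\rho^{R_1}\le1/m$ proves the theorem. ∎

## Appendix D: Proof of Theorem 4

Put $L=A/\rho$, $\lambda=1/\log T$ and $K=\lceil\log(3T)/(2\log L)\rceil$. Let $k_t$ be the largest odd integer not exceeding $L^{2t}$, so that $k_0=1$ and $k_K\ge T$. Define
$$L_t=\sqrt{k_{t+1}/k_t},\qquad \rho_t=\rho\sqrt{k_t}/L^t.$$
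Then $\rho_t\le\rho$ and $\rho_tL_t\le A$. Since $k_t/L^{2t}\ge\max\{1/3,1-2L^{-2t}\}$, we also have $\prod_{t<K}\rho_t\ge c\rho^K$. Choose $p\in(0,1)$ with $5L_t\sqrt p\le\lambda^2$ for all $t<K$. The integer $N$ below will be sufficiently large.

**Step 1: The samples.** Let $U$ be a Haar orthogonal matrix with columns $u_0,\dots,u_N$.

- A sample of agent 1 is $u_0+\varepsilon u_j$, with $j$ uniform in $\{1,\dots,N\}$ and $\varepsilon$ a uniform sign.
- A sample of agent 2 is the orthogonal projection $P$ onto the span of $u_0$ and $\{u_j:j\in J\}$. The set $J$ contains each of $1,\dots,N$ independently with probability $p$.

**Step 2: The operators.** Block $t$ is the space $(\mathbb R^{N+1})^{\otimes k_t}$, for $0\le t\le K$. For unit $u$ and $s\ge0$, the map $su^{\otimes k_t}\mapsto su^{\otimes k_{t+1}}$ is $L_t$-Lipschitz. To see this, use $1-b^{k_{t+1}}\le L_t^2(1-b^{k_t})$ for $b\in[-1,1]$, together with the identity
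$$\|sz-s'z'\|^2=(s-s')^2+ss'\|z-z'\|^2$$
for unit vectors $z,z'$.

By Kirszbraun's theorem, this map has $L_t$-Lipschitz extensions to the whole block. They form a convex set that is compact under locally uniform convergence. The commuting affine maps $\Phi\mapsto\Phi(s\,\cdot)/s$, $s>0$, preserve this set. The Markov–Kakutani theorem therefore supplies a positively homogeneous extension $\Phi_t$, which does not depend on $U$.

Put $F_t(y)=\Phi_t\big((1-\lambda/\|y\|)_+y\big)$, which is $L_t$-Lipschitz. Set $a_0=B/(2\sqrt2)$ and $a_{t+1}=(1-\lambda)^2\rho_ta_t$. Agent 1's operator outputs $2a_0$ times its sample in block $0$. Agent 2's operator outputs
$$2(1-\lambda)\rho_ta_t\,F_t\big(P^{\otimes k_t}\mathsf P(x^{(t)}/a_t)\big)$$
in block $t+1$, where $\mathsf P$ is the projection onto the unit ball. All other output blocks are zero. The two Lipschitz constants are $0$ and at most $2A$. The point $x_*(U)=(a_tu_0^{\otimes k_t})_t$ is fixed by $\bar H$.

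**Step 3: Contraction.** Write $z=u_0^{\otimes k_t}$ and $P^{\otimes k_t}=zz^\top+Q$. The projection $Q$ is diagonal in the tensor basis built from $U$, and retains each basis vector with probability at most $p$. Hence $\mathbb E\|Qx\|\le\sqrt p\,\|x\|$.

At a point $y=sz+v$ with $v\perp z$, the upper rate of change of $F_t$ along $\pm z$ is at most $1+4L_t\|v\|/\lambda$. This is immediate if $\|y\|<\lambda$. Otherwise $\hat y=y/\|y\|$ is within $2\|v\|/\lambda$ of $z$ or $-z$. Since $k_t$ is odd, $\|\Phi_t(\pm z)\|=1$. Homogeneity therefore bounds the rate along $\pm\hat y$ by
$$\|\Phi_t(\hat y)\|\le1+2L_t\|v\|/\lambda.$$
Changing the direction to $\pm z$ adds at most $2L_t\|v\|/\lambda$.

Integrating along the segment between two points $x,x'$ of the unit ball gives
$$\mathbb E\|F_t(P^{\otimes k_t}x)-F_t(P^{\otimes k_t}x')\|\le(1+5L_t\sqrt p/\lambda)\|x-x'\|\le(1+\lambda)\|x-x'\|.$$
Thus $\bar H$ is $\rho$-Lipschitz, and Assumption 1 holds.

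**Step 4: The dependence.** Independently of $U$, draw $J_1,\dots,J_T$, $j_1,\dots,j_T$ and $\varepsilon_1,\dots,\varepsilon_T$, all mutually independent. Let $E$ be the event that the $j_k$ are distinct and $|\bigcap_kJ_k|\ge T$. For large $N$, $\mathbb P(E)\ge1/2$.

On $E$, replace $(j_k)$ by a uniform tuple of distinct elements of $\bigcap_kJ_k$. The law of this intersection is invariant under permutations, so the law of $(j_k)$ does not change. Each agent still has i.i.d. samples.

**Step 5: A reflection.** Condition on all these indices, sets and signs, with $E$ holding. Let $e_0,\dots,e_N$ be the standard basis, and put
$$b=e_0-\sum_k\varepsilon_ke_{j_k},\qquad V=I-\frac{2bb^\top}{T+1}.$$
The reflection $V$ fixes every $e_0+\varepsilon_ke_{j_k}$. It also commutes with the coordinate projection onto $\{0\}\cup J_k$ for every $k$, because $b$ lies in the range of that projection.

So $U$ and $UV$ have the same law and produce exactly the same sampled maps. Their first columns have inner product $1-2/(T+1)$. Consequently,
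$$\|x_*(U)-x_*(UV)\|^2\ge2a_K^2\Big(1-\big(1-\tfrac2{T+1}\big)^{k_K}\Big)\ge a_K^2.$$
Every estimator therefore has mean-square error, averaged over $U$, at least
$$\mathbb P(E)\,a_K^2/4\ge c\rho^{2K}\ge cT^{-\theta}.$$
Some fixed $U$ attains this bound. ∎
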